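# How Small Must the Capped-ℓ₁ Parameter Be? Complexity of Stationary Points in Sparse Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsest solutions of a monotone linear complementarity problem in $n$ variables are the global minimizers of its capped-$\ell_1$ relaxation, provided the parameter $\nu$ is below an explicit constant $\bar\nu$. We ask how much smaller $\nu$ must be before a stationary point of the relaxation can be computed efficiently. If $\nu<\bar\nu/n$, we find a local minimizer in polynomial time. The exponent of $n$ is sharp. For every fixed $\varepsilon\in(0,1)$, on instances with $\nu\le\bar\nu/n^{1-\varepsilon}$, finding a Clarke stationary point is CLS-complete, finding a lifted stationary point is PLS-complete, and finding a directional stationary point is NP-hard.

**Keywords** Sparse solution · Linear complementarity problem · Exact relaxation · Lifted stationary point · PLS · CLS

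## 1 Introduction

Let $G(x)=Ax-b$ and $H(x)=Cx-d$ be affine maps from $\mathbb R^n$ to $\mathbb R^m$, and let
$$\mathcal S=\{x: G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)=0\}.$$
This vertical linear complementarity system is *monotone* if $A^TC$ is positive semi-definite. It is a linear complementarity problem (LCP) if $G(x)=x$. We consider the problem
$$\min_{x\in\mathcal S}\ \|x\|_0 \tag{$P_0$}$$
and its capped-$\ell_1$ relaxation
$$\min_{x\in\mathcal S}\ \Phi(x):=\sum_{i=1}^n\min\{1,|x_i|/\nu\}. \tag{$R_\nu$}$$

Let $k$ be the optimal value of $(P_0)$ and $Q_r=\{x:\|x\|_0\le r\}$. Adapting an argument of Pan and Chen [2], Liu and Chen [1, Lemma 2 and Appendix A] showed that the two problems have the same global minimizers when
$$0<\nu<\bar\nu:=\min_{1\le K\le k}\ \frac{\operatorname{dist}(\mathcal S,Q_{k-K})}{K}. \tag{1}$$
See [3, 4] for related exactness results. Liu and Chen also gave a method converging to lifted stationary points. This notion, from [5], lies between directional (d-) stationarity and Clarke stationarity.

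All parameters in (1) give the same global minimizers, but their stationary points differ. In $L_p$-minimization over $\{x\ge0:Bx=c\}$ with $0<p<1$, every vertex is a local minimizer [6]. The same holds for $\Phi$ once $\nu$ is below every nonzero entry of every vertex, but these entries can be exponentially smaller than $\bar\nu$. We ask where in the interval (1) stationary points become easy to find.

The closest complexity results concern other objectives. Testing stationarity of a piecewise affine function is intractable [7], and finding a local minimizer of a quadratic program is NP-hard [8]. Finding a KKT point of a quadratic function on a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [9, 10], even without square terms [11]. These results do not cover the fixed separable objective $\Phi$, and they involve no exactness condition such as (1).

We obtain the following results for monotone LCPs.

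- If $\nu<\bar\nu/n$, a local minimizer of $(R_\nu)$ can be found by $O(n^2)$ linear programs (Theorem 1).
- If we only know that $\nu\le\bar\nu/n^{1-\varepsilon}$, all three kinds of stationary points are hard to find, as shown in Table 1 (Theorem 2). This holds even for symmetric LCPs with bounded solution sets and known optimal value.

| | $\nu<\bar\nu/n$ | $\nu\le\bar\nu/n^{1-\varepsilon}$ |
|---|---|---|
| Clarke stationary point | polynomial time | CLS-complete |
| lifted stationary point | polynomial time | PLS-complete |
| d-stationary point | polynomial time | NP-hard |

*Table 1. Complexity of computing an exact stationary point of $(R_\nu)$.*

Section 2 fixes notation. Section 3 describes the stationary points and proves the upper bounds. Section 4 constructs hard instances without regard to $\bar\nu$. Section 5 raises $\bar\nu/\nu$ to $n^{1-\varepsilon}$ without creating any stationary point that is easy to find. Section 6 concludes.

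## 2 Notation

We write $\mathbf 1$ for the all-ones vector and $\boldsymbol e_i$ for a unit vector. Distances are Euclidean, $\mathcal N_{\mathcal S}$ is the normal cone, and $\partial^C$ is the Clarke subdifferential. Input numbers are rational and written in binary. Except in Remark 2, we assume the following.

**Assumption 1.** $A^TC$ is positive semi-definite, $\emptyset\ne\mathcal S\subseteq\mathbb R^n_+$, and $0\notin\mathcal S$.

Nonnegativity is automatic for an LCP. One point of $\mathcal S$ can be found in polynomial time by convex quadratic programming [12]. From it, [1, Proposition 3] describes $\mathcal S$ as a polyhedron. In particular, $\bar\nu>0$.

Conversely, every nonempty set $\{x\ge0:Bx=c\}$ is the solution set of the symmetric monotone LCP
$$G(x)=x,\qquad H(x)=B^T(Bx-c), \tag{2}$$
because this LCP is the KKT system of $\min_{x\ge0}\frac12\|Bx-c\|^2$. We say that such a set is in *standard form*.

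Our reductions start from three problems.

- **Box-KKT.** Find a KKT point of $\min f(v)$ over $[0,1]^N$, where $f$ is quadratic. This is CLS-complete [10]. By [10, Lemma A.1], one can compute in polynomial time an $\epsilon_0>0$ such that any $v\in[0,1]^N$ satisfying
$$v_i>0\Rightarrow\partial_if(v)\le\epsilon_0,\qquad v_i<1\Rightarrow\partial_if(v)\ge-\epsilon_0 \tag{3}$$
yields an exact KKT point in polynomial time.
- **Local Max-Cut.** In a graph with positive integer weights, find a cut that cannot be improved by moving one vertex. This is PLS-complete [13].
- **Exact Cover.** Given a 0/1 matrix $E$, find $z\in\{0,1\}^N$ with $Ez=\mathbf 1$. Deciding whether such a $z$ exists is NP-complete.

## 3 Stationary points of problem $(R_\nu)$

### 3.1 Three stationarity conditions

Write $\min\{1,|t|/\nu\}=|t|/\nu-\max_j\theta_j(t)$, where $\theta_1=0$, $\theta_2=t/\nu-1$ and $\theta_3=-t/\nu-1$.

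**Definition 1.** A point $x\in\mathcal S$ is *Clarke stationary* if $0\in\partial^C\Phi(x)+\mathcal N_{\mathcal S}(x)$. It is *lifted stationary* if
$$0\in\partial(\|\cdot\|_1/\nu)(x)-\sum_i\theta'_{j_i}(x_i)\boldsymbol e_i+\mathcal N_{\mathcal S}(x) \tag{4}$$
for some choice of $j_i\in\arg\max_j\theta_j(x_i)$. It is *d-stationary* if (4) holds for every such choice.

For $x\in\mathcal S$, put
$$Y(x)=\{y\in[0,1]^n: y_i=1\text{ if }x_i<\nu,\ \ y_i=0\text{ if }x_i>\nu\}.$$
Call $y\in Y(x)$ a *certificate* of $x$ if $y^Tx\le y^Tx'$ for all $x'\in\mathcal S$.

The set $\partial^C\Phi(x)$ is the union over $y\in Y(x)$ of the subdifferentials of $\nu^{-1}\sum_iy_i|x_i|$. The choices in (4) correspond to binary $y$, with $y_i=1$ exactly when $j_i=1$. Hence:

- $x$ is Clarke stationary if and only if it has a certificate;
- $x$ is lifted stationary if and only if it has a binary certificate;
- $x$ is d-stationary if and only if every binary $y\in Y(x)$ is a certificate.

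On $\mathcal S$ we also have
$$\Phi(x)=\min_{y\in\{0,1\}^n}\sum_i\Big(\frac{y_ix_i}\nu+1-y_i\Big), \tag{5}$$
and the minimum is attained exactly at the binary elements of $Y(x)$. Thus the d-stationary points are the local minimizers.

Let $\mathcal S_\sigma=\{x:G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)\le\sigma\}$. The method in [1, Algorithm 1] produces points $x^l\in\mathcal S_{\sigma_l}$ with $\sigma_l\to0$. They satisfy (4) with $\mathcal S_{\sigma_l}$ in place of $\mathcal S$ and a vector $\zeta^l\to0$ on the left.

**Proposition 1.** *Every accumulation point $x$ of this method is lifted stationary in the sense of Definition 1.*

*Proof.* By continuity, $x\in\mathcal S$. Take a subsequence converging to $x$ on which the indices $j_i$ are constant. The associated binary vector $y$ belongs to $Y(x)$. Since $\mathcal S_{\sigma_l}$ is convex, $x^l$ minimizes $\nu^{-1}\sum_iy_i|x'_i|-(\zeta^l)^Tx'$ over $x'\in\mathcal S_{\sigma_l}\supseteq\mathcal S$. Passing to the limit shows that $y$ is a certificate. ∎

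**Remark 1.** Condition (4) is [1, Definition 4] with $\sigma=0$. That paper also defines *MPCC lifted-stationarity*, using multipliers $u,v$ with $u_iv_i\ge0$ where $G_i=H_i=0$. For (2), that version holds at every vertex, whatever the objective. Indeed, if the vertex has support $J$, then $B_J^TB_J$ is nonsingular. So every vector can be written as $u+B^TBv$ with $u_J=0$ and $v_i=0$ for $i\notin J$. We therefore study (4), which by Proposition 1 is what the method attains.

### 3.2 Upper bounds for arbitrary $\nu$

In the membership statements, a solution is a point together with a certificate. Our hardness proofs use only the point.

**Proposition 2.** *Finding a lifted stationary point is in PLS. Finding a Clarke stationary point is in CLS.*

*Proof.* For binary $y$, minimize the sum in (5) over $\mathcal S$ by a fixed polynomial-time algorithm. Let $V(y)$ be the value and $x(y)$ the minimizer. As the neighbour of $y$, take a fixed binary $y'\in Y(x(y))$. Then
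$$V(y')\le\Phi(x(y))\le V(y),$$
and the second inequality is strict unless $y\in Y(x(y))$. So every local optimum $y$ is a certificate of $x(y)$. This proves the first claim.

Next, intersect $\mathcal S$ with a box of polynomial bit size containing all its vertices, and call the result $\mathcal S'$. For $y\ge0$, the minima of $y^Tx$ over $\mathcal S$ and $\mathcal S'$ agree. Hence every KKT point of
$$\min\{y^T(x-\nu\mathbf 1):(x,y)\in\mathcal S'\times[0,1]^n\}$$
consists of a point and a certificate.

Finding an $\epsilon$-KKT point on a polytope, with $\epsilon$ in binary, is in CLS [9]. Given one, keep its active constraints active and allow nonzero multipliers only on them. Minimizing the $\ell_\infty$ norm of the KKT residual over points and multipliers is then a linear program. Its optimal value is at most $\epsilon$ and has polynomial bit size independent of $\epsilon$. For a suitable exponentially small $\epsilon$, it is zero. ∎

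### 3.3 An algorithm for small $\nu$

**Algorithm 1 (Elimination and averaging).** Set $J=\emptyset$.

1. While some $i\notin J$ satisfies $\sup\{x_i:x\in\mathcal S,\ x_J=0\}\le n\nu$, add $i$ to $J$.
2. For each $i\notin J$, find $v^i\in\mathcal S$ with $v^i_J=0$ and $v^i_i>n\nu$. Return the average of these points.

**Theorem 1.** *If $\nu<\bar\nu/n$, Algorithm 1 returns a d-stationary point of $(R_\nu)$ after solving $O(n^2)$ linear programs.*

*Proof.* Let $x^*$ solve $(P_0)$. Each nonzero entry of $x^*$ is at least $\operatorname{dist}(x^*,Q_{k-1})\ge\bar\nu>n\nu$. Thus Step 1 preserves $x^*_J=0$. Its linear programs are therefore feasible, and some index remains outside $J$.

The output $x$ lies in $\mathcal S$ and satisfies $x_J=0$. Since all $v^i$ are nonnegative, $x_i>\nu$ for $i\notin J$. So the only element $y$ of $Y(x)$ is the indicator of $J$, and $y^Tx=0$ is minimal. ∎

**Remark 2.** Without the assumption $\mathcal S\subseteq\mathbb R^n_+$, a randomized version works for $\nu<\bar\nu/(4n^2)$. Use $|x_i|$ and the threshold $4n^2\nu$ in both steps. Average with independent weights $\lambda_j$ uniform on $\{1,\dots,2n\}$. Given the other weights, at most one value of $\lambda_i$ makes $|\sum_j\lambda_jv^j_i|\le2n^2\nu$. Since $\sum_j\lambda_j\le2n^2$, with probability at least $1/2$ the weighted average has $|x_i|>\nu$ for all $i\notin J$. It is then a local minimizer.

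## 4 Hard instances without exactness

From now on, $\nu=1$.

### 4.1 Concave piecewise affine programs

Let $Z$ be a nonempty pointed polyhedron and let $\ell,a_j,b_j$ be affine functions. For a vector $t$ with entries in $[0,1]$, define
$$F=\ell+\sum_j\min\{a_j,b_j\},\qquad F_t=\ell+\sum_j\big(t_ja_j+(1-t_j)b_j\big).$$
Say that $t$ *certifies* $z\in Z$ if $F_t(z)=F(z)$ and $z$ minimizes $F_t$ over $Z$.

**Lemma 1.** *Suppose every $F_t$ is bounded below on $Z$. One can construct in polynomial time a standard-form polytope $P\subseteq[0,2]^{n_1}$ and an affine map $P\to Z$ that sends*

*(i) Clarke stationary points of $\Phi$ on $P$ to points certified by some $t$;*

*(ii) lifted stationary points to points certified by a binary $t$;*

*(iii) d-stationary points to local minimizers of $F$ on $Z$.*

*Proof.* Intersect $Z$ with a box containing its vertices to obtain $Z'=\{z:\omega_i(z)\ge0\text{ for all }i\}$, with $\omega_i$ affine. A minimizer of $F_t$ over $Z'$ also minimizes it over $Z$.

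Map $z$ to the vector $x$ with entries
$$\kappa\omega_i\ \ (\text{all }i),\qquad 1+\kappa(a_j-b_j)\ \ (\text{all }j),\qquad \tfrac12+\kappa\Big(\ell+\sum_jb_j-\sum_i\omega_i\Big).$$
Choose $\kappa>0$ so that each displayed multiple of $\kappa$ has absolute value at most $1/4$ on $Z'$. The map is injective because $Z'$ is bounded. The image $P$ of $Z'$ is the intersection of the range of the map with the nonnegative orthant, so it is in standard form.

An element $y\in Y(x)$ equals $1$ on the first and last groups of entries. On the middle group it is any $t$ with $F_t(z)=F(z)$. Moreover, $y^Tx=\frac12+\sum_jt_j+\kappa F_t(z)$ identically in $z$. The inverse map therefore has all three properties. ∎

### 4.2 Three reductions

**Proposition 3.** *In each of the following cases, one can construct in polynomial time a standard-form polytope $P\subseteq[0,2]^{n_1}$ such that every stationary point of $\Phi$ on $P$ of the stated kind yields a solution in polynomial time:*

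*(i) a Box-KKT instance and Clarke stationary points;*

*(ii) a Local Max-Cut instance and lifted stationary points;*

*(iii) a solvable Exact Cover instance and d-stationary points.*

Part (i) uses Yarotsky's sawtooth expansion of the square [14] and, as in [10], passes derivatives backwards through gates. The homogeneity argument in (iii) is in the spirit of [8].

*Proof.* In each case we specify $Z$ and $F$ and apply Lemma 1.

**(i)** Let $\psi(g)=g(1-g)$ and $T(g)=\min\{2g,2-2g\}$, so that $\psi=\frac14(T+\psi\circ T)$. Write the given quadratic as
$$f(v)=\ell(v)+\sum_j\gamma_j\psi(g^j(v)),$$
where $\ell$ is affine, $\gamma_j\ne0$, and each $g^j$ has the form $v_i$ or $(v_i+v_{i'})/2$. Choose $L\ge1$ with $2^{1-L}\sum_j|\gamma_j|\le\epsilon_0$, and put $\delta=4^{-L}/2$.

Keep $v\in[0,1]^N$ and the term $\ell(v)$. For each remaining term $\gamma\psi(g_0)$, where $g_0=g^j(v)$, introduce variables $g_1,\dots,g_L$. Write $a_l=2g_{l-1}$ and $b_l=2-2g_{l-1}$.

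- If $\gamma<0$, impose $g_l\le a_l$ and $g_l\le b_l$, and replace the term by $\gamma\sum_l4^{-l}g_l$.
- If $\gamma>0$, add variables $\alpha_l,\beta_l\ge0$, impose $g_l\ge a_l-\alpha_l$ and $g_l\ge b_l-\beta_l$, and replace the term by
$$\gamma\sum_l\Big(4^{-l}g_l+\delta(\alpha_l+\beta_l)+\min\{\alpha_l+\delta a_l,\ \beta_l+\delta b_l\}\Big).$$

This defines $F$ and a nonempty pointed polyhedron $Z$.

*Multipliers.* Fix $t$, and attach multipliers $|\gamma|\mu_l\ge0$ and $|\gamma|\mu_l'\ge0$ to the two constraints at level $l$. With the convention $t_l=1/2$ when $\gamma<0$, set
$$\lambda_l=\mu_l+\mu_l',\qquad\rho_l=2(\mu_l-\mu_l')+2\delta(2t_l-1),\qquad\rho_{L+1}=0.$$
In this term's part of the Lagrangian of $\min_ZF_t$, the coefficient of $g_0$ is $\gamma\rho_1$. The coefficients of $\alpha_l$ and $\beta_l$ are $\gamma(t_l+\delta-\mu_l)$ and $\gamma(1-t_l+\delta-\mu'_l)$. The coefficient of $g_l$ vanishes exactly when
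$$\lambda_l=4^{-l}+\rho_{l+1}. \tag{6}$$
Since $|\rho_l|\le2\lambda_l+2\delta$, backward induction from (6) gives
$$|\rho_{l+1}|\le4^{-l}-2\delta,\qquad 2\delta\le\lambda_l\le\tfrac12. \tag{7}$$

We can solve (6) downwards from $l=L$, assigning all of $\lambda_l$ to $\mu_l$ if $t_l\ge1/2$ and to $\mu_l'$ otherwise. By (7), these multipliers and the coefficients of $\alpha_l,\beta_l$ are nonnegative. Hence $F_t$ is bounded below, and Lemma 1 applies.

*The gates.* Now let $t$ certify a point, and take optimal multipliers. They satisfy (6) and (7). We claim that $g_l=T(g_{l-1})$ and that
$$|\rho_l-2\lambda_l|\le2\delta\ \text{ if }a_l<b_l,\qquad|\rho_l+2\lambda_l|\le2\delta\ \text{ if }a_l>b_l. \tag{8}$$
For $\gamma<0$, this follows from $\lambda_l>0$ and complementary slackness.

For $\gamma>0$, assume by symmetry that $a_l\le b_l$. The variables $\alpha_l,\beta_l$ cannot both be positive, since then $\lambda_l=1+2\delta$. If $\alpha_l>0$, then $\beta_l=0$ and $\mu_l=t_l+\delta>0$. This gives $g_l=a_l-\alpha_l<b_l-\beta_l$, which is infeasible. So $\alpha_l=0$.

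If $a_l=b_l$, then likewise $\beta_l=0$, and $\lambda_l>0$ forces $g_l=a_l$. If $a_l<b_l$, the first argument of the minimum is strictly smaller, so $t_l=1$. Then $\mu_l'\le\delta$ and $\mu_l\ge\delta$, whence $g_l=a_l$ and $\rho_l=2\lambda_l-4\mu_l'+2\delta$. The claim follows.

*The derivative.* Put $e_l=\rho_{l+1}-4^{-l}\psi'(g_l)$, so that $\lambda_l=4^{-l}(1+\psi'(g_l))+e_l$. We have
$$\psi'(g)=\pm\tfrac12\big(1+\psi'(T(g))\big),$$
with the plus sign for $g<1/2$ and the minus sign for $g>1/2$. Thus (8) gives
$$|e_{l-1}|\le2|e_l|+2\delta$$
when $g_{l-1}\ne1/2$. If $g_{l-1}=1/2$, then $\lambda_l=e_l$ and $e_{l-1}=\rho_l$, so the same bound holds. As $|e_L|\le4^{-L}$, we obtain
$$|\rho_1-\psi'(g_0)|=|e_0|\le2^L(4^{-L}+2\delta)=2^{1-L}.$$

Finally, $v$ minimizes over $[0,1]^N$ the linear function with gradient $\nabla\ell+\sum_j\gamma_j\rho_1^j\nabla g^j$. Each entry of this gradient is within $\epsilon_0$ of that of $\nabla f(v)$. Hence (3) holds.

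**(ii)** Let the graph have vertices $1,\dots,N$, none isolated, and weights $w_{ij}$. For an array $e$ on the edges with $e_{ij}=-e_{ji}$, put $g_i(e)=\sum_jw_{ij}e_{ij}$. For $\tau=\pm1$, define the nonempty polytope
$$Z_{i\tau}=\{e:\|e\|_\infty\le1,\ \tau g_i(e)\le-1\}.$$
The polytope $Z$ has variables $v\in[-1,1]^N$, weights $\lambda_{i\tau}\ge0$ summing to $1$, and arrays $e^{i\tau}\in\lambda_{i\tau}Z_{i\tau}$. These conditions are linear. Set
$$r_i=\sum_{j,\tau}g_i(e^{j\tau})+\frac{i}{3N}(\lambda_{i,1}-\lambda_{i,-1})+\frac{v_i}3,\qquad F=\sum_i\min\{r_i,-r_i\}.$$

A binary certifying vector gives signs $\chi\in\{\pm1\}^N$ such that the point maximizes $\sum_i\chi_ir_i$ and satisfies $\chi_ir_i\ge0$ for all $i$. In particular, $v=\chi$. We show that the cut $\chi$ is locally maximal.

Let $D_i$ be the weight of the cut edges at $i$ minus that of the uncut edges at $i$. Moving $i$ improves the cut exactly when $D_i\le-1$. For $\|e\|_\infty\le1$, put
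$$\Delta(e)=\sum_{\{j,l\}\text{ cut}}w_{jl}(1-\chi_je_{jl})\ge0.$$
Then
$$\sum_i\chi_ig_i(e)=2\operatorname{cut}(\chi)-2\Delta(e),\qquad\chi_ig_i(e)\ge D_i-\Delta(e).$$
So $\lambda$ is supported on the pairs $(i,\tau)$ maximizing
$$\frac{\tau\chi_i\,i}{3N}-2\min_{e\in Z_{i\tau}}\Delta(e).$$

This quantity is negative if $\tau=-\chi_i$. It is also negative if $\tau=\chi_i$ and $D_i\ge0$, since then $\Delta\ge1$ on $Z_{i\tau}$. If $\tau=\chi_i$ and $D_i\le-1$, it equals $i/(3N)$: take $e_{jl}=\chi_j$ on cut edges, $e_{ij}=-\chi_i$ on uncut edges at $i$, and zero elsewhere.

If improving vertices exist, the largest one $i$ therefore has $\lambda_{i,\chi_i}=1$. Then $\chi_ir_i\le-1+\frac13+\frac13<0$, a contradiction.

**(iii)** Take
$$Z=\{(\tau,z):0\le\tau\le1,\ 0\le z\le\tau\mathbf 1,\ Ez=\tau\mathbf 1\},\qquad F=\sum_i\min\{z_i,\tau-z_i\}-\frac\tau2.$$
The function $F$ is positively homogeneous and equals $-1/2$ at $(1,z)$ for an exact cover $z$. So the origin is not a local minimizer. Any other local minimizer has $\tau>0$, and it has $F\le0$ because it can be scaled down.

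Rounding $z/\tau$ thus gives a binary $\hat z$ with $\|\hat z-z/\tau\|_1\le1/2$. The entries of $E\hat z-\mathbf 1$ are integers of absolute value at most $1/2$, so they vanish. ∎

## 5 Hard instances with $\nu\le\bar\nu/n^{1-\varepsilon}$

To make the relaxation exact, we must add sparsest solutions whose nonzero entries are large. These are stationary points, so they too must be hard to find. We build a polytope $\mathcal Q$ in which every point either reveals a solution of the source problem or has a large total mass on entries below $1$. In the second case, moving towards $P$ will decrease $\Phi$.

The construction draws on three earlier ideas. Recording polynomial evaluations by indicator variables to obtain a polynomial gap is suggested by OpenAI's 2026 reduction for the closest vector problem (see [17] for an account). The hash functions are those of Kalev and Ta-Shma [15]. Substituting a system into its own variables is the classical gap amplification of [16].

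### 5.1 A linear system that can be decoded

Fix an integer $s\ge10$ and an Exact Cover instance. By repeating rows and adding zero columns, assume that $E$ is $N\times N$ with $N\ge16(s+2)$. Choose a prime $p\in[N^{4s},2N^{4s}]$, and put
$$\eta=\frac1{8N},\qquad W=p^{s-1}.$$
For $z\in\{0,1\}^N$, define polynomials over $\mathbb F_p$ by
$$f_z(X)=\sum_iz_iX^{i-1},\qquad\varphi_z(X)=\sum_j(Ez)_jX^{j-1}.$$
For $\alpha\in\mathbb F_p$, let
$$h_\alpha(z)=\big(f_z(\alpha),f_z'(\alpha),\dots,f_z^{(s)}(\alpha),\varphi_z(\alpha)\big)\in\mathbb F_p^{s+2}.$$
Then $h_\alpha(z)=\sum_iz_ih_\alpha(\boldsymbol e_i)$. Shorter strings are padded with zeros before hashing.

**Lemma 2** (Kalev and Ta-Shma [15]). *If $\mathcal L\subseteq\{0,1\}^N$ and $|\mathcal L|\le p^s$, then*
$$\big|\{(\alpha,h_\alpha(z)):\alpha\in\mathbb F_p,\ z\in\mathcal L\}\big|\ge(1-\eta)p|\mathcal L|.$$

Appendix A gives their argument with our parameters.

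We now define a cone $\mathcal K$. Its variables are $u_{i\alpha}(a,\xi)\ge0$ and $w_{i\alpha\beta}(a,b,\xi)\ge0$, where
$$1\le i\le N,\qquad\alpha,\beta\in\mathbb F_p,\qquad a,b\in\mathbb F_p^{s+2},\qquad\xi\in\{0,1\}.$$
They are meant to record the hashes of the first $i-1$ bits of a string, together with its $i$th bit. The constraints are:

- **(K1)** $\sum_bw_{i\alpha\beta}(a,b,\xi)=u_{i\alpha}(a,\xi)$ and $\sum_aw_{i\alpha\beta}(a,b,\xi)=u_{i\beta}(b,\xi)$.
- **(K2)** For $i<N$,
$$\sum_\xi w_{i+1,\alpha\beta}(a,b,\xi)=\sum_\xi w_{i\alpha\beta}\big(a-\xi h_\alpha(\boldsymbol e_i),\,b-\xi h_\beta(\boldsymbol e_i),\,\xi\big).$$
- **(K3)** $u_{1\alpha}(a,\xi)=0$ unless $a=0$.
- **(K4)** $u_{N\alpha}(a,\xi)=0$ unless the last entry of $a+\xi h_\alpha(\boldsymbol e_N)$ is $\sum_{j=1}^N\alpha^{j-1}$.

By (K1), the *bit marginal* $\pi_i(\xi)=\sum_au_{i\alpha}(a,\xi)$ does not depend on $\alpha$. By (K2), the *mass* $\lambda=\pi_i(0)+\pi_i(1)$ does not depend on $i$. We call each array $u_{i\alpha}$ a *block*.

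For a string $z$ of length $i\ge1$, let $z^-$ be its first $i-1$ bits, and write
$$u(z,\alpha)=u_{i\alpha}(h_\alpha(z^-),z_i),\qquad w(z,\alpha,\beta)=w_{i\alpha\beta}(h_\alpha(z^-),h_\beta(z^-),z_i).$$
Put $w(\emptyset,\alpha,\beta)=\lambda$. Constraints (K1)–(K3) imply
$$w(z,\alpha,\beta)\le\min\{u(z,\alpha),u(z,\beta)\}, \tag{9}$$
$$w(z0,\alpha,\beta)+w(z1,\alpha,\beta)\ge w(z,\alpha,\beta). \tag{10}$$

The *variables of* $\hat z\in\{0,1\}^N$ are the $Np+Np^2$ variables $u(z,\alpha)$ and $w(z,\alpha,\beta)$ with $z$ a nonempty prefix of $\hat z$. If $\hat z$ is an exact cover, setting them to $1$ and all others to $0$ gives a point of $\mathcal K$.

Call a point of mass $\lambda>0$ *concentrated* if, in every block, the entries smaller than $\lambda/W$ sum to at most $\eta\lambda$.

**Lemma 3.** *An exact cover can be computed in polynomial time from any concentrated rational point of $\mathcal K$.*

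*Proof.* Scale so that $\lambda=1$. At stage $i$ we keep a list $\mathcal L\subseteq\{0,1\}^i$ and a set $I_z\subseteq\mathbb F_p$ for each $z\in\mathcal L$. The list is *separated*: for each $\alpha$, the symbols $u(z,\alpha)$ with $\alpha\in I_z$ denote distinct variables. Define
$$m_z=\frac1p\sum_{\alpha\in I_z}u(z,\alpha),\qquad M=\frac1{p^2}\sum_{z\in\mathcal L}\sum_{\alpha,\beta\in I_z}w(z,\alpha,\beta).$$
Separation gives $\sum_zm_z\le1$. By (9), deleting subsets $D_z\subseteq I_z$ decreases $M$ by no more than either of
$$\frac2p\sum_z\sum_{\alpha\in D_z}u(z,\alpha),\qquad\frac2p\sum_zm_z|D_z|. \tag{11}$$

Start with $\mathcal L=\{0,1\}$ and $I_0=I_1=\mathbb F_p$, so that $M=1$. At each stage perform the following steps, using the current values of $m_z$. At stage $N$, stop after (b).

(a) Delete $\alpha$ from $I_z$ whenever $u(z,\alpha)<1/W$. By separation, concentration and the first bound in (11), the loss is at most $2\eta$.

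(b) Delete every $z$ with $|I_z|<\eta p$. By the second bound, the loss is at most $2\eta$. Each remaining string has $m_z\ge\eta/W$, so $|\mathcal L|\le W/\eta\le p^s$.

(c) Order the list by nonincreasing $m_z$. Delete $\alpha$ from $I_z$ if an earlier string has the same hash under $h_\alpha$. By Lemma 2, the first $j$ strings undergo at most $\eta pj$ deletions in total, for every $j$. Summation by parts gives $\sum_zm_z|D_z|\le\eta p\sum_zm_z$. The loss is again at most $2\eta$.

(d) Replace each $z$ by $z0$ and $z1$, both with the set $I_z$. The new list is separated by (c), and $M$ does not decrease by (10).

At the end, $M\ge1-6\eta N>0$, so some $z\in\{0,1\}^N$ remains. It has $u(z,\alpha)>0$ for at least $\eta p\ge N$ values of $\alpha$. By (K4), $\varphi_z$ agrees with $\sum_jX^{j-1}$ at these points. Both polynomials have degree below $N$, so $Ez\equiv\mathbf 1\pmod p$. As $p>N$, we have $Ez=\mathbf 1$. No list has more than $2p^s$ strings, so the procedure is polynomial. ∎

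### 5.2 The polytope $\mathcal Q$

Put $\Omega=W^s=p^{s^2-s}$.

**Proposition 4.** *One can construct in polynomial time an integer $k\le p^{s+2}$ and a bounded standard-form set $\mathcal Q$ with at most $p^{s^2+5s+4}$ coordinates such that:*

*(i) if an exact cover exists, some point of $\mathcal Q$ has exactly $k$ nonzero entries;*

*(ii) every point of $\mathcal Q$ has at least $k$ entries that are at least $\Omega/2$;*

*(iii) an exact cover can be computed in polynomial time from any rational $x\in\mathcal Q$ with $\sum_{i:\,x_i<1}x_i\le\Omega/p$.*

*Proof.* Arrange copies of $\mathcal K$ in a tree with levels $1,\dots,s$. The root has mass $1$. Each $u$-variable at a level $j<s$ has its own child copy at level $j+1$, whose mass must equal that variable. For each block of a parent, we also require the bit marginals of the children of that block to sum to the bit marginals of the parent. All variables then lie in $[0,1]$.

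The variables of a string $\hat z$ in the tree are its variables in the root and, recursively, its variables in the children of its $u$-variables. Their number is
$$k_0=(Np+Np^2)\sum_{j=0}^{s-1}(Np)^j\le4N^sp^{s+1}.$$

Obtain $\mathcal Q$ by multiplying all variables by $\Omega$ and appending $k_0$ copies of each of the $2N$ numbers $2sN\Omega\,\pi_i(\xi)$, where $\pi$ belongs to the root. Set $k=(N+1)k_0\le p^{s+2}$. A copy of $\mathcal K$ has at most $p^{s+4}$ variables of type $u$ and at most $p^{2s+7}$ variables in all. So the number of coordinates is at most
$$2p^{(s+4)(s-1)+2s+7}+2k\le p^{s^2+5s+4}.$$

(i) Set the variables of an exact cover in the tree to $1$ and all others to $0$. This satisfies all constraints and gives $k_0+Nk_0$ nonzero entries.

(ii) At the root, choose $\hat z_i$ with $\pi_i(\hat z_i)\ge1/2$. This gives $Nk_0$ appended entries of size at least $\Omega$. Let $\Delta=\sum_i\pi_i(1-\hat z_i)$. If $\Delta>1/(2s)$, some $\pi_i(1-\hat z_i)$ exceeds $1/(2sN)$, which gives $k_0$ more.

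Suppose that $\Delta\le1/(2s)$. The bit marginals of every copy are bounded by those of the root. By (10), extending a prefix of $\hat z$ by its $i$th bit therefore decreases $w(\cdot,\alpha,\beta)$ by at most $\pi_i(1-\hat z_i)$. Together with (9), this shows that in a copy of mass $\lambda$, every variable of $\hat z$ is at least $\lambda-\Delta$. By induction on the level, all $k_0$ variables of $\hat z$ in the tree are at least $1-s\Delta\ge1/2$ before scaling.

(iii) If some copy is concentrated, apply Lemma 3. Otherwise, every copy of mass $\lambda>0$ has positive $u$-variables smaller than $\lambda/W$ whose sum exceeds $\eta\lambda$. By induction, level $j$ has positive $u$-variables smaller than $W^{-j}$ whose sum exceeds $\eta^j$. Taking $j=s$ and scaling, we get
$$\sum_{i:\,x_i<1}x_i>\eta^s\Omega\ge\Omega/p,$$
contrary to the hypothesis. ∎

### 5.3 Complexity in the exact regime

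**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider $(R_\nu)$ for symmetric monotone LCPs satisfying Assumption 1, with $\mathcal S$ bounded, the optimal value of $(P_0)$ given, and*
$$\nu\le\bar\nu/n^{1-\varepsilon}.$$

*(i) Finding a Clarke stationary point is CLS-complete.*

*(ii) Finding a lifted stationary point is PLS-complete.*

*(iii) Finding a d-stationary point is NP-hard: a polynomial-time algorithm for these instances would imply $\mathrm P=\mathrm{NP}$.*

*Proof.* Membership follows from Proposition 2.

*Construction.* Take an instance of the corresponding source problem in Proposition 3, and let $P\subseteq[0,2]^{n_1}$ be its polytope. In cases (i) and (ii), the instance has a solution of polynomial size, and solutions can be checked in polynomial time. The standard witness-preserving reduction from circuit satisfiability therefore gives a solvable Exact Cover instance $E$, every solution of which yields a solution of the source instance. In case (iii), let $E$ be the source instance, assumed solvable for now.

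Fix an integer $s\ge10/\varepsilon$, pad $E$ so that also $N\ge n_1$, and construct $\mathcal Q$ and $k$. Let $P'$ be $P$ with $k$ further coordinates fixed at $R=\Omega/(2pk)$. Then
$$\|x'\|_1\le2n_1+kR\le\Omega/p\qquad\text{for all }x'\in P'. \tag{12}$$
Take $\nu=1$ and
$$\mathcal S=\big\{\big((1-t)x',\,tx''\big):x'\in P',\ x''\in\mathcal Q,\ 0\le t\le1\big\}.$$

This polytope is in standard form. To see this, multiply the right-hand sides of the equations of $P'$ by $1-t$ and those of $\mathcal Q$ by $t$. Nonnegativity of the added coordinates forces $t\le1$, and that of the root mass forces $t\ge0$. Since $P'$ and $\mathcal Q$ are nonempty and bounded, their homogeneous systems have only the zero nonnegative solution. Finally, eliminate $t$ using an added coordinate, which equals $(1-t)R$. By (2), $\mathcal S$ is the solution set of a symmetric monotone LCP.

*The constant $\bar\nu$.* Every point of $\mathcal S$ has $k$ entries of size at least $R/2$. For $t\le1/2$ these are the added coordinates, and for $t\ge1/2$ they come from Proposition 4(ii). Together with Proposition 4(i), this shows that the optimal value of $(P_0)$ is $k$ and that
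$$\operatorname{dist}(\mathcal S,Q_{k-K})\ge\sqrt K\,R/2.$$
Hence
$$\bar\nu\ge\frac R{2\sqrt k}=\frac\Omega{4pk^{3/2}}\ge p^{s^2-4s}.$$
Since $n\le p^{s^2+6s}$, we obtain $\bar\nu\ge n^{(s-4)/(s+6)}\ge n^{1-\varepsilon}$, as required.

*Decoding.* Let $x=((1-t)x',tx'')$ be a stationary point of the relevant kind. It has a certificate $y=(y',y'')$.

If $t>0$, comparison with $(x',0)\in\mathcal S$ gives $y''^Tx''\le y'^Tx'$. Whenever $x''_i<1$, we have $tx''_i<1$ and so $y''_i=1$. By (12),
$$\sum_{i:\,x_i''<1}x''_i\le y''^Tx''\le\|x'\|_1\le\Omega/p.$$
Proposition 4(iii) now yields an exact cover, and hence a solution of the source instance.

If $t=0$, then $x$ lies in $P'\times\{0\}$, on which only the first $n_1$ coordinates vary. Certificates and local minimality restrict to this set. These coordinates thus form a stationary point on $P$ of the same kind, and Proposition 3 yields a solution.

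This proves (i) and (ii). For (iii), the linear system defining $\mathcal S$ can be written down for any $E$. Run the supposed algorithm and the decoder for their polynomial time bounds, and accept if they produce an exact cover. This decides Exact Cover. ∎

**Remark 3.** The exponent does not depend on the particular constant in (1). Let $\nu^*\ge\bar\nu$ be the largest number such that $(P_0)$ and $(R_\nu)$ have the same minimizers and optimal value for all $\nu<\nu^*$. The nonzero entries of a sparsest solution are at least $\nu^*$, so the proof of Theorem 1 works for $\nu<\nu^*/n$. The instances in Theorem 2 satisfy $\nu\le\nu^*/n^{1-\varepsilon}$.

**Remark 4.** The same polytopes are the solution sets of the monotone systems with $G(x)=(x,\,Bx-c,\,c-Bx)$ and $H=0$. For these, $\mathcal S_\sigma=\mathcal S$ for every $\sigma\ge0$. The hardness results therefore also apply to the relaxed subproblems $(R_{\nu,\sigma})$ of [1].

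## 6 Conclusion

For monotone LCPs, the capped-$\ell_1$ relaxation is exact for $\nu<\bar\nu$, but making its stationary points tractable takes a further factor of about $n$. Theorem 1 finds a local minimizer in polynomial time below $\bar\nu/n$. Theorem 2 shows that at $\bar\nu/n^{1-\varepsilon}$ even a Clarke stationary point is hard to find. It also shows that finding a lifted stationary point does not reduce to finding a Clarke stationary point unless $\mathrm{PLS}=\mathrm{CLS}$.

These results concern exact stationary points, and Theorem 1 does not bound the sparsity of its output. For monotone systems with variables of both signs, we have not determined the exponent. Theorem 2 and the randomized algorithm of Remark 2 place it between $1$ and $2$.

## Appendix A. Proof of Lemma 2

We may assume $\mathcal L\ne\emptyset$ and ignore the last entry of $h_\alpha$. Let
$$\mathcal T=\{(\alpha,f_z(\alpha),\dots,f_z^{(s)}(\alpha)):\alpha\in\mathbb F_p,\ z\in\mathcal L\},\qquad D=\Big\lfloor\frac{\eta p}{(s+2)N}\Big\rfloor.$$
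Then $D\ge p/N^3$, so $D^{s+2}>p^{s+1}\ge|\mathcal T|$. Hence some nonzero polynomial $U_0(X,Y_0,\dots,Y_s)$ with individual degrees below $D$ vanishes on $\mathcal T$.

While $U_l$ contains a $Y$-variable, let $Y_{j_l}$ be the one of largest index, and put $U_{l+1}=\partial U_l/\partial Y_{j_l}$. Since $D<p$, this chain ends with a nonzero polynomial in $X$ alone.

For $f=f_z$ with $z\in\mathcal L$, write $U_l[f]=U_l(X,f,\dots,f^{(s)})$. This polynomial has degree at most $(s+2)DN\le\eta p$. In particular $U_0[f]=0$, since it vanishes on $\mathbb F_p$. Let $l$ be the first index with $U_{l+1}[f]\ne0$. Call $(f,\alpha)$ *good* if $U_{l+1}[f](\alpha)\ne0$. Each $f$ belongs to at least $(1-\eta)p$ good pairs.

It remains to show that a good pair is determined by its point in $\mathcal T$. The point determines $l$, because $U_0,\dots,U_l$ vanish there and $U_{l+1}$ does not. Differentiating the identity $U_l[f]=0$ a total of $r\ge1$ times expresses $U_{l+1}[f]\,f^{(j_l+r)}$ as a fixed polynomial in $X,f,\dots,f^{(j_l+r-1)}$. Thus the point determines every derivative of $f$ at $\alpha$. Since $\deg f<p$, it determines $f$. ∎
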